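# Counting Output Lengths for the Hardness of Subsequential Transducer Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short proofs that identifying subsequential transducers from given data is NP-complete, both under a prescribed transition structure and under a fixed bound on the number of states. Schilling (2026) obtained these results by forcing a transducer to simulate a homomorphism. We show that it is enough to compare the lengths of outputs. For a prescribed structure, the output lengths of loops at one state encode an exact cover. For a state bound, hardness passes from $m$ to $m+1$ states because cutting a loop out of a run cannot lengthen its output. The only external result used is the NP-completeness of Exact Cover, and the proofs also apply to unary output alphabets.

**Keywords:** transducer identification, subsequential transductions, exact cover, NP-completeness

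## 1. Introduction

How hard it is to fit a transducer to examples depends on what is promised about the examples. For arbitrary data, Gold (1978) proves that deciding consistency with a Mealy machine of a given size is NP-complete. For sufficiently characteristic data, OSTIA (Oncina et al., 1993) identifies subsequential transducers in polynomial time, and SOSFIA (Jardine et al., 2014) does so faster when told the transition structure.

Schilling (2026) shows that knowing the structure does not make arbitrary data tractable. For output alphabets with at least two characters, that paper proves NP-completeness for every polynomial-time computable family of transition structures, and for every fixed state bound. Both proofs start from the theorem of Ehrenfeucht and Rozenberg (1979) that finding a homomorphism between two strings is NP-complete. The first constructs a path containing all successors of its endpoint, so that the data can force empty outputs on all return paths. The second forces a cycle through all the states, determines their final outputs, and then excludes every excursion from the initial state. Hamza and Kunčak (2017) also force a cycle through all the states in a hardness proof for functional nondeterministic Mealy machines.

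This paper proves both of Schilling's NP-completeness results without recovering the shape or the individual outputs of a consistent transducer. In the structured case, we measure only the total output length of each loop. Ordinary shortest paths then suffice, and the lengths directly solve an instance of Exact Cover, so neither the special path nor the Ehrenfeucht–Rozenberg theorem is needed. In the bounded case, we replace the simulation by an induction on the number of states. One inequality shows that the initial state is never revisited, and so it can be deleted.

Several ingredients are borrowed. Working at one state, returning to it after each character, and giving its access string the empty output are Schilling's ideas. So is the use of a fresh character together with an overlong output. Writing exactly-one constraints as equations over the nonnegative integers is folklore, and Hamza and Kunčak likewise use input characters as the variables of such constraints. Our induction is patterned on the textbook reduction from $m$-colorability to $(m+1)$-colorability.

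Sections 2 and 3 fix notation and state the problems. Section 4 treats structured classes, Section 5 treats bounded classes, and Section 6 concludes.

## 2. Preliminaries

We follow the definitions of Schilling (2026).

### 2.1. Strings and congruences

Alphabets are finite and nonempty, and $\lambda$ is the empty string. The suffixes of a string $x$ include $\lambda$ and $x$. A *right congruence* is an equivalence relation $\sim$ on $\Sigma^*$ such that $u\sim v$ implies $u\sigma\sim v\sigma$ for all $\sigma\in\Sigma$. A *structured congruence class* $\mathcal C$ consists of a right congruence with finitely many classes, called *canonical*, and all coarser right congruences.

### 2.2. Finite automata and representations

An automaton $A=\langle Q,\delta,q_0,F\rangle$ is deterministic, and $\delta$ may be partial. It is *total* if $\delta$ is total and $F=Q$. Write $u\approx_A v$ if $u$ and $v$ lead from $q_0$ to the same state, or if neither has a run from $q_0$.

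A structured class with canonical congruence $\sim$ is represented by the total automaton $A_\sim$. Its states are the classes $[u]$, its initial state is $[\lambda]$, and $\delta([u],\sigma)=[u\sigma]$. Every state is reachable, and $\approx_{A_\sim}$ equals $\sim$. A *structured congruence universe* $\mathfrak C$ assigns to each alphabet $\Sigma$ a structured class $\mathfrak C_\Sigma$, whose automaton can be computed from $\Sigma$ in polynomial time.

### 2.3. Transducers and subsequential transductions

A *subsequential transducer* on $A$ has an initial output $i$, an output $o(q,\sigma)$ for each transition, and an output $f(q)$ for each final state, all in $\Gamma^*$. Let $o^*(q,x)$ be the concatenation of the transition outputs along the run on $x$ from $q$. If $x$ leads from $q_0$ to a final state $q$, the transducer maps $x$ to

$$t(x)=i\cdot o^*(q_0,x)\cdot f(q).$$

Otherwise $t(x)$ is undefined. The transducer is *$m$-state* if $|Q|\le m$, and *$\mathcal C$-subsequential* if $\approx_A$ belongs to $\mathcal C$.

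### 2.4. Computational complexity

We write $\le_{\mathrm P}$ for polynomial-time mapping reducibility. **Exact Cover** asks, given a family $\Sigma$ of subsets of $\{1,\dots,n\}$, whether there is a subfamily $X\subseteq\Sigma$ such that each $j\in\{1,\dots,n\}$ lies in exactly one member of $X$. It is NP-complete (Karp, 1972).

We may assume that $\Sigma$ is nonempty, and we regard it as an alphabet. Let $x_j\in\Sigma^*$ list, once each, the members of $\Sigma$ that contain $j$. Then $X$ is an exact cover if and only if every $x_j$ contains exactly one character of $X$.

## 3. Transducer Identification Problems

A *sample* is a finite set $D\subseteq\Sigma^*\times\Gamma^*$. A map $t$, or a transducer computing it, is *consistent* with $D$ if $t(x)=y$ for all $(x,y)\in D$.

**Definition 1** *Fix an alphabet $\Gamma$, a structured congruence universe $\mathfrak C$, and an integer $m\ge1$. Each of the following problems takes an alphabet $\Sigma$ and a sample $D$ as input.*

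- $(\Gamma,\mathfrak C)$-SSTIP: *is some $\mathfrak C_\Sigma$-subsequential transducer consistent with $D$?*
- $(\Gamma,m)$-BSTIP: *is some $m$-state subsequential transducer consistent with $D$?*
- $\Gamma$-HTIP: *is some homomorphism $\Sigma^*\to\Gamma^*$ consistent with $D$?*

Two routine facts follow from the definitions.

**Lemma 2** *Let $\mathcal C$ have canonical congruence $\sim$. A sample is consistent with a $\mathcal C$-subsequential transducer if and only if it is consistent with a transducer on $A_\sim$.*

**Proof** Every transducer on $A_\sim$ is $\mathcal C$-subsequential. Conversely, in a $\mathcal C$-subsequential transducer, the state reached by $u$, if any, depends only on $[u]$. Give $[u]$ the transition and final outputs of that state, using $\lambda$ wherever they are undefined, and keep the initial output. The resulting transducer on $A_\sim$ agrees with the original on the latter's domain. ■

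**Lemma 3** *The three problems of Definition 1 are in* NP.

**Proof** For SSTIP, compute $A_\sim$ and use Lemma 2. For BSTIP, guess an automaton with at most $m$ states. Then guess the outputs, or for HTIP the images of the characters, and check the sample. An output used on the sample is a substring of a sample output, and an unused one can be taken to be $\lambda$. Hence guesses of polynomial size suffice. ■

## 4. Identification of Structured Classes

This section reduces Exact Cover to SSTIP. Each character becomes a loop at a common state, and the sample requires the loops for the characters of $x_j$ to emit one character in total. Exactly one of these loops must then have nonempty output.

For example, take $x_1=ab$ and $x_2=bc$, and let the automaton remember the last character read. At the state $[a]$, the characters $a,b,c$ become the loops $a,ba,ca$. For $\gamma\in\Gamma$, the sample is

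$$\{(a,\lambda),\quad(a\cdot a\cdot ba,\ \gamma),\quad(a\cdot ba\cdot ca,\ \gamma)\}.$$

The cover $\{b\}$ is realized by emitting $\gamma$ on either transition of the loop $ba$. The sample does not determine which, and the proof does not need it to.

**Theorem 4** Exact Cover $\le_{\mathrm P}(\Gamma,\mathfrak C)$-SSTIP *for every alphabet $\Gamma$ and every structured congruence universe $\mathfrak C$.*

**Proof** Given $\Sigma$ and $x_1,\dots,x_n$, compute the automaton $A_\sim$ of $\mathfrak C_\Sigma$. By Lemma 2, we need only consider transducers on $A_\sim$.

Choose a state $q$ that reaches the fewest states, counting itself. A successor of $q$ reaches only states that $q$ reaches. By minimality it reaches all of them, including $q$. Let $p$ be a shortest string leading from $q_0$ to $q$, and let $r_\sigma$ be a shortest string leading from $\delta(q,\sigma)$ to $q$. Let $\ell$ be the homomorphism with $\ell(\sigma)=\sigma r_\sigma$, so that each $\ell(\sigma)$ is a loop at $q$. Fix $\gamma\in\Gamma$ and output

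$$D=\{(p,\lambda)\}\cup\{(p\,\ell(x_j),\gamma)\mid 1\le j\le n\}.$$

Using breadth-first search, this takes polynomial time.

For any transducer on $A_\sim$, put $c_\sigma=|o^*(q,\ell(\sigma))|$. The run on $p\,\ell(x_j)$ is the run on $p$ followed by loops at $q$. The two runs have the same initial and final outputs, so

$$|t(p\,\ell(x_j))|=|t(p)|+\sum_{\sigma\text{ in }x_j}c_\sigma. \tag{1}$$

If the transducer is consistent with $D$, every sum in (1) equals $1$. The $c_\sigma$ are nonnegative integers, so $\{\sigma\mid c_\sigma>0\}$ is an exact cover.

Conversely, let $X$ be an exact cover. Set $o(q,\sigma)=\gamma$ for $\sigma\in X$, and set all other outputs to $\lambda$. A shortest path to $q$ takes no transition from $q$. Thus $t(p)=\lambda$, and $c_\sigma$ is $1$ for $\sigma\in X$ and $0$ otherwise. By (1), $t(p\,\ell(x_j))=\gamma$ for every $j$. ■

**Corollary 5** $(\Gamma,\mathfrak C)$-SSTIP *is* NP*-complete for every alphabet $\Gamma$ and every structured congruence universe $\mathfrak C$.*

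**Proof** Combine Lemma 3 and Theorem 4. ■

## 5. Identification of Bounded Classes

This section modifies a sample so that it costs one more state. We put a fresh character $\square$ before each input, and we require every suffix of an original input, when read on its own, to produce an overlong output. For example,

$$\{(ab,\gamma)\}\quad\text{becomes}\quad\{(\square ab,\gamma),\ (ab,\gamma\gamma),\ (b,\gamma\gamma),\ (\lambda,\gamma\gamma)\}.$$

If the run on $\square ab$ returned to the initial state, it would finish by reading one of these suffixes from there, and its output would be too long.

**Theorem 6** $(\Gamma,m)$-BSTIP $\le_{\mathrm P}(\Gamma,m+1)$-BSTIP *for every alphabet $\Gamma$ and every $m\ge1$.*

**Proof** Map the empty sample to itself. Given a nonempty sample $D$ over $\Sigma$, take $\square\notin\Sigma$ and a string $w\in\Gamma^*$ one character longer than the longest output in $D$. In polynomial time, form the following sample over $\Sigma\cup\{\square\}$:

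$$D'=\{(\square x,y)\mid(x,y)\in D\}\ \cup\ \{(v,w)\mid v\text{ is a suffix of an input in }D\}.$$

Suppose an $m$-state transducer is consistent with $D$. Add a new initial state with final output $w$, and let the new initial output be $\lambda$. On each $\sigma\in\Sigma$, the new state loops and emits $\lambda$. On $\square$, it moves to the old initial state and emits the old initial output. The result is an $(m+1)$-state transducer consistent with $D'$.

Conversely, suppose an $(m+1)$-state transducer is consistent with $D'$, and let $(x,y)\in D$. If $x=uv$ and $\square u$ led from $q_0$ back to $q_0$, then cutting this loop out of the run on $\square x$ would leave the run on $v$. This would give

$$|w|=|t(v)|\le|t(\square uv)|=|y|,$$

contrary to the choice of $w$. So each run on $\square x$ leaves $q_0$ at its first step and never returns. Make $\delta(q_0,\square)$ the initial state, with initial output $i\cdot o(q_0,\square)$. Delete $q_0$, its incident transitions, and all $\square$ transitions. The result is an $m$-state transducer consistent with $D$. ■

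**Corollary 7** $(\Gamma,m)$-BSTIP *is* NP*-complete for every alphabet $\Gamma$ and every $m\ge1$.*

**Proof** A one-state transducer can be made total by supplying any missing loops and final output, all with output $\lambda$. By Lemma 2, $(\Gamma,1)$-BSTIP is therefore SSTIP for the universe whose canonical congruences have a single class. It is NP-hard by Corollary 5. Since $m$ is fixed, applying Theorem 6 a total of $m-1$ times gives a polynomial-time reduction to $(\Gamma,m)$-BSTIP. Membership in NP is Lemma 3. ■

The reducibility statements of Schilling (2026, Theorems 9, 11 and 12) also follow.

**Corollary 8** *For all $\Gamma$, $\mathfrak C$ and $m$, the three problems of Definition 1 reduce to one another in polynomial time.*

**Proof** It remains to see that $\Gamma$-HTIP is NP-hard. If a homomorphism $h$ is consistent with $\{(x_j,\gamma)\mid1\le j\le n\}$, then $\{\sigma\mid h(\sigma)\ne\lambda\}$ is an exact cover. Conversely, sending the members of an exact cover to $\gamma$ and all other characters to $\lambda$ gives such an $h$. ■

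## 6. Conclusion

The hardness of identifying structured classes rests on the length identity (1), and the hardness for bounded classes follows from it by one inequality. Since neither argument distinguishes between output characters, the hypothesis $|\Gamma|\ge2$ in Schilling's Corollaries 10 and 13 can be dropped. For structured classes, hardness holds even when every sample output has length at most one.

Both arguments use the fact that the state reached depends only on the prefix read. Whether length counting also handles the rational transducer problems proposed by Schilling is left for future work.
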